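# The discount parameter of a Pitman–Yor mixture estimates a ratio of tails, not the power law of the clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitman–Yor process (PY) mixture models are often preferred to Dirichlet process (DP) mixtures because their discount parameter $\sigma$ lets cluster sizes follow a power law. It is usual to put a prior on $\sigma$ so that the data can choose the exponent. This is known to work when the partition is observed, but in a mixture the partition is latent. We find the limit of the posterior of $\sigma$ in the univariate Gaussian location mixture. Suppose that the true mixing distribution, discrete or not, has regular tails of order $e^{-\theta^2/(2\tau)}$, and that the base measure is Gaussian with variance $B$. We prove that the posterior of $\sigma$ concentrates at $\sigma^\star=\min(1,\tau/B)$ and that the posterior number of clusters is $n^{\sigma^\star+o(1)}$. No other feature of the truth enters the limit. In particular, when the data come from a PY mixture with a Gaussian base measure, the true discount is recovered if and only if the base variance is specified exactly. The proof rests on the exact constant in the $(\log n)^2$ asymptotics of the marginal likelihood.

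## 1. Introduction

A mixture model assigns each observation to a latent component, and so provides both a density estimate and a clustering. Under a Bayesian nonparametric prior, the number $K_n$ of clusters grows with the sample size. Its prior growth is logarithmic for the DP and of order $n^\sigma$ for the PY process (Pitman and Yor, 1997). Since the appropriate rate is seldom known, the discount $\sigma$ is often given a prior of its own. Its posterior is then read as evidence about the power law of the cluster sizes.

Density estimation with these models is well understood (Ghosal and van der Vaart, 2001; Scricciolo, 2014). The theory for $K_n$ mostly concerns data from a finite mixture. Miller and Harrison (2014) proved that DP and PY mixtures with fixed parameters are inconsistent for the number of components, and Alamichel et al. (2022) extended this to Gibbs-type priors. Ascolani (2026) showed that the posterior $K_n$ of a DP mixture grows logarithmically when the concentration parameter $\alpha$ is large enough, and raised PY priors and infinite true mixtures as further problems. Cai et al. (2021) showed that the posterior number of components of a finite mixture model diverges under misspecification.

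Hyperpriors can change these conclusions. Ascolani et al. (2022) obtained consistency for certain DP mixtures with a prior on $\alpha$. Lawless et al. (2023) showed that this remedy fails for PY mixtures with a fixed discount. Their simulations suggest that a prior on $\sigma$ has a much stronger effect, and they left its analysis open.

The underlying question is what the posterior of $\sigma$ learns. When the partition is observed, it concentrates at the index of regular variation of the true weights, and the base measure plays no role (Franssen and van der Vaart, 2022; see also Koriyama et al., 2022). We know of no corresponding result for mixtures.

We show that the answer for mixtures is different. For a large class of fixed data-generating distributions, the posterior of $\sigma$ converges to a ratio that compares the tails of the truth with those of the base measure. The same ratio is the growth exponent of the posterior number of clusters. The model can therefore report a power law where there is none, or replace a true power law with any other.

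## 2. Preliminaries

The observations $X_{1:n}$ are independent with density

$$p_0(x)=\int \mathcal N(x\mid\theta,1)\,G_0(\mathrm d\theta),\tag{1}$$

where $G_0$ is a fixed probability measure on $\mathbb R$. Convergence in probability always refers to (1). The fitted model is

$$X_i\mid\theta_i\overset{\rm ind}{\sim}\mathcal N(\theta_i,1),\quad \theta_i\mid G\overset{\rm iid}{\sim}G,\quad G\mid\alpha,\sigma\sim{\rm PY}(\alpha,\sigma,Q_0),\quad(\alpha,\sigma)\sim\pi_1\otimes\pi_2.\tag{2}$$

We write $\Pi$ for the joint law defined by (2), and $K_n$ for the number of distinct values among $\theta_{1:n}$.

Given $(\alpha,\sigma,\theta_{1:n})$, the next latent value is new with probability $(\alpha+\sigma K_n)/(\alpha+n)$. For $\sigma>0$, the following limits exist and agree $\Pi$-almost surely (Pitman, 2006, Section 3.3):

$$S=\lim_{n\to\infty}\frac{K_n}{n^\sigma}=\Gamma(1-\sigma)\lim_{x\downarrow0}x^\sigma\,\#\{\theta:G(\{\theta\})>x\}.\tag{3}$$

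Thus the *diversity* $S$ is a function of $(\sigma,G)$. The marginal likelihood, divided by the true likelihood, is

$$Z_n=\int\prod_{i=1}^n\frac{p_G(X_i)}{p_0(X_i)}\,\Pi(\mathrm dG),\qquad p_G=\int\mathcal N(\cdot\mid\theta,1)\,G(\mathrm d\theta).$$

## 3. Theoretical results

We make three assumptions, stated formally in Appendix A. Assumption 1 says that a short interval near a distant point $x$ has $G_0$-mass $\exp\{-(1+o(1))x^2/(2\tau)\}$, for some $\tau\in(0,\infty)$. It allows $G_0$ to be discrete or continuous, and it places no restriction on $G_0$ in any bounded set. Assumption 2 says that $Q_0$ has Gaussian tails with variance $B$, as $\mathcal N(b_0,B)$ does. Assumption 3 is a mild condition on $\pi_1$, satisfied by any fixed $\alpha>0$ and by any gamma prior with shape at least one. Put

$$R=\frac\tau B,\qquad\kappa=\frac{\sqrt{1+2\tau}}{1+\tau}\in(0,1),\qquad\ell=\operatorname{artanh}\kappa.$$

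**Theorem 1** *Suppose that Assumptions 1–3 hold, and that $\pi_2$ is a prior on $[0,1)$ giving positive mass to every open subinterval. Let $\sigma^\star=\min(1,\tau/B)$. Then, for every $\varepsilon>0$,*

$$\Pi\left(|\sigma-\sigma^\star|+\Big|\frac{\log K_n}{\log n}-\sigma^\star\Big|>\varepsilon\ \Big|\ X_{1:n}\right)\to0\quad\text{in probability.}$$

The prior $\pi_2$ may have an atom at zero, so the theorem also covers model choice between the DP and the PY process.

When the discount is fixed, as in the theorem of Lawless et al. (2023), the same ratio marks a transition in the growth of $K_n$.

**Theorem 2** *Suppose that Assumptions 1–3 hold and that $\sigma\in(0,1)$ is fixed. For every $\varepsilon>0$, the following events have posterior probability tending to one in probability:*

$$\Big|\frac{\log K_n}{\log n}-\sigma\Big|\le\varepsilon\quad\text{if }\sigma<R,\qquad\qquad\frac{\log K_n}{\log n}\le\sigma\Big(1-\frac{\operatorname{artanh}\{\kappa(1-R/\sigma)\}}{\operatorname{artanh}\kappa}\Big)+\varepsilon\quad\text{if }\sigma>R.$$

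The selection of $\sigma^\star$ is explained by the marginal likelihood.

**Theorem 3** *In the setting of Theorem 2 with $\sigma<R$,*

$$\frac{\log Z_n}{(\log n)^2}\to-\frac1{4\ell}-\frac{\kappa(R-\sigma)}{8\ell^2}\quad\text{in probability.}$$

*In the setting of Theorem 1 with $R<1$, the limit is $-1/(4\ell)$.*

The value of $\sigma^\star$ can be guessed from a known property of the prior. The tail of a PY draw is roughly the tail of $Q_0$ raised to the power $1/\sigma$ (see Palacios Ramírez et al., 2024, for the stable process). Matching it to the tail of $G_0$ gives $\sigma B=\tau$.

The difficulty is that the relevant neighbourhoods of $p_0$ have prior mass $e^{-c(\log n)^2}$ for every discount, and $\sigma$ affects only the constant $c$. The usual prior mass bounds do not determine this constant. We use Hermite coordinates in which the neighbourhoods are essentially boxes of dimension $2m\approx(\log n)/\ell$. We then parametrize a box by the weights and locations of $m$ atoms. The Jacobian is a multiple of a squared moment determinant, and this gives matching upper and lower bounds.

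Several of the tools are classical. Moment matrices and Gauss quadrature were used for mixtures by Lindsay (1989) and Wu and Yang (2020). The change of variables between atoms and moments goes back to Karlin and Shapley (1953). Assumption 1 and Lemma 7 follow the regularity criteria of Stahl and Totik (1992) in spirit, and Lemma 9(c) is an elementary relative of the sum rules of Killip and Simon (2003).

## 4. Examples

We apply Theorem 1 to two kinds of data, with details in Appendix C. The first is a finite Gaussian mixture in which some component is wider than the kernel.

**Corollary 4** *Let $p_0=\sum_{j=1}^tp_j\,\mathcal N(\cdot\mid\mu_j,1+\tau_j)$, with $p_j>0$, $\tau_j\ge0$ and $\tau=\max_j\tau_j>0$. Under the prior of Theorem 1, the posteriors of $\sigma$ and of $\log K_n/\log n$ concentrate at $\min(1,\tau/B)$.*

The limit does not depend on $t$, the weights or the means. For example, a sample from $\mathcal N(0,2)$ analysed with $Q_0=\mathcal N(0,4)$ gives $\sigma\to1/4$ and $n^{1/4+o(1)}$ clusters. Adding one wide component of arbitrarily small weight to a well-specified finite mixture can produce any exponent in $(0,1]$.

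In the second example the clusters really do follow a power law.

**Corollary 5** *Let $G_0=\sum_jp_j\delta_{\theta_j^\star}$, where $\log p_j/\log j\to-1/\sigma_0$ for some $\sigma_0\in(0,1)$ and the $\theta_j^\star$ are independent draws from $\mathcal N(b^\star,B^\star)$. The sample then occupies $n^{\sigma_0+o(1)}$ components. For almost every realization of the atoms, under the prior of Theorem 1, the posteriors of $\sigma$ and of $\log K_n/\log n$ concentrate at*

$$\min\Big(1,\ \sigma_0\frac{B^\star}{B}\Big).$$

*They are consistent for $\sigma_0$ if and only if $B=B^\star$.*

This covers almost every draw from ${\rm PY}(\alpha_0,\sigma_0,\mathcal N(b^\star,B^\star))$. Doubling the base variance from its correct value halves the limiting discount, so the posterior number of clusters becomes roughly the square root of the true number.

## 5. Discussion

For the distributions considered here, a prior on the discount adapts a PY mixture to the tails of the data. The resulting exponent agrees with the power law of the clusters only when the base measure has the right tails. A diffuse base measure is therefore informative about clustering: for $B>\tau$, the limiting exponent is inversely proportional to $B$.

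The results are asymptotic, and convergence may be slow. In the example following Corollary 4, the leading-order log Bayes factor of the hyperprior against a fixed discount near zero is only about 3 at $n=10^6$. Lower-order terms can matter at such sample sizes.

We assume a known kernel variance and a fixed base measure. Assumption 1 excludes finitely supported $G_0$, so we do not settle the well-specified finite case simulated by Lawless et al. (2023). Corollary 4 does show that, in model (2), any consistency in that case would be lost under arbitrarily small perturbations of the truth.

The proof also relies on a one-dimensional fact, namely that $m$ atoms correspond exactly to $2m$ moments. In higher dimensions, unusually efficient cubature rules could alter the leading constant, and the limit remains open.

## Appendix A. Assumptions

**Assumption 1:** There is $\tau\in(0,\infty)$ such that, for every $\varepsilon>0$,

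$$\log G_0\big([x,\,x+\varepsilon/|x|]\big)\sim-\frac{x^2}{2\tau}\qquad\text{as }|x|\to\infty.$$

**Assumption 2:** The base measure $Q_0$ has a positive continuous density $q_0$. For some $B\in(0,\infty)$, $\log q_0(\theta)\sim-\theta^2/(2B)$ as $|\theta|\to\infty$.

**Assumption 3:** The prior $\pi_1$ is a probability measure on $(0,\infty)$. For some $c,C>0$, $\int e^{c\alpha}\pi_1(\mathrm d\alpha)<\infty$ and $\pi_1((0,x])\le Cx$ for all $x>0$.

## Appendix B. Proof of results

Write $L=\log n$, $\mu(f)=\int f\,\mathrm d\mu$ and $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. We use the notation $p_\mu$ for any finite measure $\mu$.

A small $\eta>0$ is fixed before $n\to\infty$, and inequalities are asserted for large $n$. All $o(\cdot)$ terms are deterministic and may depend on $\eta$. In terms of the form $C\eta$ and $C\sqrt\eta$, the constant does not depend on $\eta$.

For $\sigma\in[0,1]$, define $a_\sigma=\kappa(1-R/\sigma)_+$, with $a_0=0$, and

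$$J(\sigma)=\begin{cases}-\kappa(R-\sigma),&\sigma\le R,\\ 2\sigma\operatorname{artanh}a_\sigma,&\sigma\ge R,\end{cases}\qquad\qquad\Lambda(\sigma)=\frac1{4\ell}-\frac{J(\sigma)}{8\ell^2}.$$

The function $J$ is continuous and strictly increasing.

### B.1 Facts about the Pitman–Yor process

For $\xi>0$, $\sigma\in[0,1)$ and $u\ge1$, let $\mathbb P_{\xi,\sigma,u}$ be the law of $\mu=\sum_is_i\delta_{\theta_i}$, where the points $(s_i,\theta_i)$ form a Poisson process with intensity

$$r(s,\theta)\,\frac{\mathrm ds}{s}\,\mathrm d\theta,\qquad r(s,\theta)=\frac{\xi}{\Gamma(1-\sigma)}\,s^{-\sigma}e^{-us}q_0(\theta).$$

For $f\ge0$,

$$\mathbb E\,e^{-\mu(f)}=\exp\Big\{-\frac\xi\sigma\,Q_0\big((u+f)^\sigma-u^\sigma\big)\Big\},\tag{4}$$

interpreted as a limit when $\sigma=0$.

Put $T=\mu(\mathbb R)$. Take $u=1+\alpha$ and $\xi=\sigma u^{-\sigma}Y$ with $Y\sim{\rm Gamma}(\alpha/\sigma,1)$, or $\xi=\alpha$ when $\sigma=0$. Then $G=\mu/T$ has law ${\rm PY}(\alpha,\sigma,Q_0)$. Moreover, $T$ is independent of $G$ and is gamma distributed with shape $\alpha$ and rate $u$. This is Proposition 21 of Pitman and Yor (1997), and for $\sigma=0$ it is the usual construction of the DP. When $\sigma>0$, counting small jumps in (3) gives

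$$\xi=\sigma ST^\sigma.\tag{5}$$

Let $\Omega_m$ be the set of measures $\omega=\sum_{i=1}^ms_i\delta_{\theta_i}$ with $s_i>0$ and $\theta_1<\dots<\theta_m$. The Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for $F\ge0$,

$$\mathbb E\sum_\omega F(\omega,\mu-\omega)=\int_{\Omega_m}\mathbb EF(\omega,\mu)\prod_{i=1}^mr(s_i,\theta_i)\frac{\mathrm ds_i}{s_i}\mathrm d\theta_i,\tag{6}$$

where the sum runs over all choices of $m$ atoms of $\mu$.

The first lemma reduces the study of $K_n$ to that of $(\sigma,S)$.

**Lemma 6** *Fix $\sigma_1>0$. Uniformly in the data, in $\alpha\le L^3$ and in $\sigma\ge\sigma_1$,*

$$\Pi\big(Sn^\sigma/L-\alpha/\sigma\le K_n\le\max(L,4Sn^\sigma)\ \big|\ X_{1:n},\alpha,\sigma\big)\to1.$$

**Proof.** Condition also on $\theta_{1:n}$, after which the data are independent of $S$. The process $N_j=K_j+\alpha/\sigma$ increases by one with probability $\sigma N_j/(\alpha+j)$. Hence one step multiplies the conditional mean of $N_j$ by $1+\sigma/(\alpha+j)$. It multiplies that of $N_j(N_j+1)$ by $1+2\sigma/(\alpha+j)$, which is at most the square of the first factor.

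The normalized process is therefore an $L^2$-bounded martingale, and $S$ has conditional mean and variance

$$M=N_n\frac{\Gamma(\alpha+n)}{\Gamma(\alpha+n+\sigma)}=(1+o(1))N_nn^{-\sigma},\qquad{\rm Var}\,S\le \frac{M^2}{N_n}.$$

Markov's inequality gives the lower bound on $K_n$. Chebyshev's inequality gives the upper bound when $N_n>L$, and otherwise that bound is trivial. ∎

### B.2 Hermite coordinates

Let $h_k$ be the Hermite functions. They form an orthonormal basis of $L^2(\mathbb R)$ and satisfy $|h_k|\le1$. Mehler's formula (Szegő, 1975) states that, for $0<z<1$,

$$\sum_{k\ge0}z^kh_k(w)h_k(w')=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{(1+z^2)(w^2+w'^2)-4zww'}{2(1-z^2)}\Big\}.$$

In particular,

$$\sum_{k\ge0}z^kh_k(w)^2=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{1-z}{1+z}\,w^2\Big\}.\tag{7}$$

Write $h_k^\beta(x)=\beta^{1/4}h_k(\sqrt\beta\,x)$, and set

$$\rho=e^{-\ell},\qquad b=\frac1{\tau\kappa},\qquad\psi_k=h_k^b,\qquad\phi_k=h_k^{b/2},\qquad\chi_k=h_k^{\kappa/2},$$

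$$g(\theta)=e^{-\theta^2/(2\tau)},\qquad\bar p(x)=e^{-x^2/(2(1+\tau))}.$$

We have $(1+\rho)/(1-\rho)=\sqrt{1+2\tau}$ and $4\rho/(1-\rho)^2=2\tau$. Take $z=\sqrt\rho$ in Mehler's formula and compare the coefficients of $x^2$, $x\theta$ and $\theta^2$. This gives, for a constant $C_\tau>0$,

$$\frac{\mathcal N(x\mid\theta,1)\,g(\theta)}{\sqrt{\bar p(x)}}=C_\tau\sum_{k\ge0}\rho^{k/2}\chi_k(x)\psi_k(\theta).$$

For a finite measure $\mu$, define

$$y_k(\mu)=\mu(\psi_k/g),\qquad H_m(\mu)=\big(\mu(\phi_i\phi_j/g)\big)_{0\le i,j<m},\qquad\Phi_m=\sum_{j<m}\phi_j^2/g.$$

The integrands are bounded because $b>1/\tau$, and $\operatorname{tr}H_m(\mu)=\mu(\Phi_m)$. The expansion above, and (7) with $z=\rho$, give

$$\int\frac{\chi_k}{\sqrt{\bar p}}\,p_\mu\,\mathrm dx=C_\tau\rho^{k/2}y_k(\mu),\qquad\frac{\chi_k^2}{\bar p}\le C\rho^{-k}.\tag{8}$$

Each product $\phi_i\phi_j$ lies in the span of $\psi_0,\dots,\psi_{i+j}$ and has bounded $L^2$ norm. Hence, in operator norm,

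$$\|H_m(\mu)-H_m(G_0)\|\le Cm^2\max_{k<2m}|y_k(\mu)-y_k(G_0)|.\tag{9}$$

Let $\nu_0=G_0/g$. By Assumption 1, both $\nu_0([x,x+\varepsilon/|x|])$ and $\nu_0([x,x+1])$ are $e^{o(x^2)}$. In particular, $\nu_0$ integrates $e^{-\varepsilon\theta^2}$ for every $\varepsilon>0$. With $c=\tau/(1+\tau)$,

$$\frac{p_0(x)}{\bar p(x)}=\frac1{\sqrt{2\pi}}\int e^{-(\theta-cx)^2/(2c)}\,\nu_0(\mathrm d\theta).$$

These facts and (7) imply that, for every $z\in(0,1)$,

$$\log\frac{p_0(x)}{\bar p(x)}=o(x^2)\ \text{ as }|x|\to\infty,\qquad y_k(G_0)^2+\int\chi_k^2\,\frac{p_0}{\bar p}\,\mathrm dx\le C_zz^{-k}.\tag{10}$$

**Lemma 7** *Fix $\beta>0$. Uniformly over $f$ in the span of $h_0^\beta,\dots,h_{N-1}^\beta$ with $\|f\|_2=1$, we have $\log\nu_0(f^2)=o(N)$.*

**Proof.** Since $f^2\le\sum_{k<N}(h_k^\beta)^2$, formula (7) gives $\nu_0(f^2)\le C_zz^{-N}$ for every $z<1$. This proves the upper bound.

For the lower bound, write $f=Pe^{-\beta\theta^2/2}$ with $\deg P<N$. By (7), at least half of $\int f^2$ comes from $|\theta|\le A\sqrt N$, for a constant $A$. So some $x_0$ in this range has $f(x_0)^2\ge1/(4A\sqrt N)$. Fix $\varepsilon\in(0,1)$ and let $I=[x_0,x_0+\varepsilon\sqrt N]$.

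We use Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1). If $|P|\le M$ outside a subset of $I$ of measure $\delta|I|$, then

$$\sup_I|P|\le M\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^N.$$

Thus, for some $\delta=\delta(\varepsilon)>0$, the set $U=\{\theta\in I:|P(\theta)|>e^{-\varepsilon N}\sup_I|P|\}$ has measure at least $\delta|I|$. It is a union of at most $N+1$ intervals. On $U$ we have $|f|\ge e^{-C\varepsilon N}|f(x_0)|$, where $C$ does not depend on $\varepsilon$.

Remove from $U$ the points with $|\theta|\le\delta|I|/4$. What remains contains an interval of length $c_\varepsilon/\sqrt N$ on which $c_\varepsilon\sqrt N\le|\theta|\le(A+1)\sqrt N$. By Assumption 1, this interval has $\nu_0$-mass at least $e^{-o(N)}$. Hence $\nu_0(f^2)\ge e^{-2C\varepsilon N-o(N)}$, and $\varepsilon$ is arbitrary. ∎

In particular, when $m\asymp L$, all eigenvalues of $H_m(G_0)$ lie between $n^{-o(1)}$ and $n^{o(1)}$.

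**Lemma 8** *Fix $\delta>0$ and let $m\asymp L$. Uniformly in $\sigma\in[\delta,1)$,*

$$\log Q_0(\Phi_m^\sigma)\le J(\sigma)_+\,m+o(L).$$

*Equality holds uniformly in $\sigma\in[R+\delta,1)$.*

**Proof.** Take $a\in(0,1)$ and $z=(1-a)/(1+a)=e^{-2\operatorname{artanh}a}$. By (7),

$$\Phi_m(\theta)\le C_a\,z^{-m}\exp\Big\{\Big(1-\frac a\kappa\Big)\frac{\theta^2}{2\tau}\Big\}.\tag{11}$$

Choose $a=a_\sigma+\varepsilon$ with $\varepsilon$ small. The $\sigma$-th power of the exponential factor then has a $Q_0$-integral bounded uniformly in $\sigma\ge\delta$. Letting $\varepsilon\downarrow0$ proves the upper bound.

For $\sigma\ge R+\delta$ take $a=a_\sigma$, so that $z$ stays in a compact subset of $(0,1)$. Consider the distribution on the nonnegative integers with weights proportional to $z^jh_j(w)^2$. Differentiating the logarithm of (7) in $\log z$ shows that its mean is $2zw^2/(1+z)^2+O(1)$ and its variance is $O(1+w^2)$.

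There is a unit interval of values $w\asymp\sqrt m$ on which the mean is $m-m^{2/3}+O(\sqrt m)$. For these $w$, Chebyshev's inequality puts at least half of the mass on $[m-2m^{2/3},m)$. Therefore

$$\sum_{j<m}h_j(w)^2\ge z^{-m}e^{-aw^2-o(L)}.$$

With $w=\sqrt{b/2}\,\theta$, this gives $\Phi_m(\theta)^\sigma q_0(\theta)\ge e^{J(\sigma)m-o(L)}$ on an interval of fixed length. ∎

### B.3 Measures with $m$ atoms

For $\omega\in\Omega_m$, put

$$v_i=\frac{s_i}{g(\theta_i)},\qquad E=\frac b2\sum_i\theta_i^2,\qquad D=\det H_m(\omega)=\Big(\prod_iv_i\Big)\det\big(\phi_j(\theta_i)\big)^2.$$

Suppose that $m=O(L)$ and $\max_i|\theta_i|=O(\sqrt L)$. Then Assumption 2 gives

$$\prod_ir(s_i,\theta_i)=\Big(\frac\xi{\Gamma(1-\sigma)}\Big)^me^{-u\,\omega(\mathbb R)}\Big(\prod_iv_i\Big)^{-\sigma}\exp\{\kappa(\sigma-R)E+o(L^2)\}.\tag{12}$$

**Lemma 9**

*(a) The map $\omega\mapsto(y_k(\omega))_{k<2m}$ is injective on $\Omega_m$. Its Jacobian in the variables $(\log s_i,\theta_i)_{i\le m}$ has absolute value $A_mD^2$, where $A_m=e^{O(m)}$ is a constant.*

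*(b) For $0\le a<1$, we have $e^{aE}\prod_iv_i^{-1}\le D^{-1}(Cm)^m(1-a)^{-m^2/2}$.*

*(c) If $m\le L/\ell$, $\operatorname{tr}H_m(\omega)\le n^\eta$ and $D\ge n^{-2\eta m}$, then $E\ge m^2/2-C\sqrt\eta\,L^2$.*

**Proof.** (a) The difference of two measures with the same image has at most $2m$ atoms. It annihilates $\theta^ke^{-b\theta^2/2}/g(\theta)$ for all $k<2m$, so it is zero.

Let $\Delta=\prod_{i<j}(\theta_j-\theta_i)$. The polynomial factors of $\psi_k$ and $\phi_j$ have leading coefficients

$$\gamma_k=(b/\pi)^{1/4}\frac{(2b)^{k/2}}{\sqrt{k!}},\qquad\gamma_j'=\big(b/(2\pi)\big)^{1/4}\frac{b^{j/2}}{\sqrt{j!}}.$$

The ordinary and confluent Vandermonde determinants give

$$D=\Big(\prod_{j<m}\gamma_j'^2\Big)\Big(\prod_iv_i\Big)e^{-E}\Delta^2,\qquad|{\rm Jacobian}|=\Big(\prod_{k<2m}\gamma_k\Big)\Big(\prod_iv_i\Big)^2e^{-2E}\Delta^4.$$

So $A_m=\prod_{j<m}\gamma_{2j}\gamma_{2j+1}/\gamma_j'^4$. The $j$-th factor is a fixed multiple of $4^j/\{\binom{2j}{j}\sqrt{2j+1}\}$, which is bounded away from zero and infinity.

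(b) Replacing every $\theta_i$ by $\sqrt{1-a}\,\theta_i$ multiplies $\det(\phi_j(\theta_i))^2=D\prod_iv_i^{-1}$ by $(1-a)^{m(m-1)/2}e^{aE}$. By Hadamard's inequality, the result is at most $(Cm)^m$.

(c) Let $d_j=\det H_{j+1}(\omega)/\det H_j(\omega)$ for $0\le j<m$, with $\det H_0=1$. Each $d_j$ is at most the corresponding diagonal entry of $H_m(\omega)$, so $d_j\le n^\eta$. Also $\prod_jd_j=D$. The numbers $\eta L-\log d_j$ are therefore nonnegative, with sum at most $3\eta mL$. Hence some index $l\ge m-\sqrt\eta\,m-1$ satisfies $\eta L-\log d_l\le3\sqrt\eta\,L$.

Put $w_i=\sqrt{b/2}\,\theta_i$. The Jacobi matrix of the measure $\sum_iv_ie^{-w_i^2}\delta_{w_i}$ has eigenvalues $w_i$, so the trace of its square is $E$. The $j$-th monic orthogonal polynomial of this measure has squared norm proportional to $d_j\,j!\,2^{-j}$. The squared off-diagonal entries of the Jacobi matrix are the successive ratios of these norms, namely $jd_j/(2d_{j-1})$. Using $x\ge1+\log x$ and summation by parts,

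$$E\ge\sum_{j=1}^lj\,\frac{d_j}{d_{j-1}}\ge\frac{l(l+1)}2+l\log d_l-\sum_{j<l}\log d_j\ge\frac{l^2}2-3\sqrt\eta\,mL.$$

This proves (c). ∎

### B.4 Lower bound on the prior mass

Let $\mathcal U_n=\{G:d_H(p_G,p_0)\le n^{-1/2-\eta/2}\}$.

**Proposition 10** *Let $\alpha$ range over a compact subset of $(0,\infty)$, and $\sigma$ over a compact set $I\subset(0,1)$. Then, uniformly, $\Pi(\mathcal U_n\mid\alpha,\sigma)\ge e^{-O(L^2)}$. If $I\subset(0,R)$, then*

$$\Pi(\mathcal U_n\mid\alpha,\sigma)\ge\exp\{-(\Lambda(\sigma)+C\eta)L^2\}.$$

**Proof.** In this proof $m=\lceil(1/2+\eta)L/\ell\rceil$ and $y(\mu)=(y_k(\mu))_{k<2m}$.

*Step 1: quadrature.* We show that every $y\in\mathbb R^{2m}$ with $\max_k|y_k-y_k(G_0)|\le n^{-\eta/3}$ equals $y(\omega)$ for some $\omega\in\Omega_m$ satisfying, uniformly,

$$|\theta_i|\le A\sqrt L,\qquad\log v_i=o(L),\qquad\log D=o(L^2),\qquad E\le m^2/2+o(L^2).\tag{13}$$

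Solve $\nu_0(f\psi_k)=y_k-y_k(G_0)$, $k<2m$, for $f$ in the span of $\psi_0,\dots,\psi_{2m-1}$. By Lemma 7 this is possible, with $\|f\|_\infty\le n^{-\eta/3+o(1)}\le1/2$. Set $\nu=(1+f)\nu_0$.

The positive measure $e^{-b\theta^2/2}\nu$ has infinite support and finite moments. Its $m$-point Gauss rule has positive weights and is exact up to degree $2m-1$. Write its nodes as $\theta_i$ and its weights as $v_ie^{-b\theta_i^2/2}$. This defines $\omega$ with $y(\omega)=y$ and

$$\tfrac12H_m(G_0)\preceq H_m(\omega)\preceq\tfrac32H_m(G_0).$$

Lemma 7 now gives $\log D=o(L^2)$.

Let $f_i$ be a function of unit $L^2$ norm in the span of $\phi_0,\dots,\phi_{m-1}$ that vanishes at all nodes except $\theta_i$. Exactness gives

$$v_if_i(\theta_i)^2=\nu(f_i^2)\ge n^{-o(1)},\qquad\theta_i=\frac{\nu(\theta f_i^2)}{\nu(f_i^2)}.$$

Since $f_i^2\le Cm$, the first relation yields $v_i\ge n^{-o(1)}$. By (7), the region $|\theta|>(A/2)\sqrt L$ contributes at most $1/n$ to $\nu(|\theta|f_i^2)$ when $A$ is large. The second relation then yields $|\theta_i|\le A\sqrt L$.

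For $\varepsilon\in(0,1)$, the function $e^{(1-\varepsilon)b\theta^2/2}$ has a nonnegative derivative of order $2m$. It therefore lies above its Hermite interpolant of degree $2m-1$ with double nodes $\theta_i$. Integrating the interpolant gives

$$\sum_iv_ie^{-\varepsilon b\theta_i^2/2}\le\nu\big(e^{-\varepsilon b\theta^2/2}\big)\le C_\varepsilon.$$

As $\varepsilon$ is arbitrary, $\sum_iv_i\le n^{o(1)}$. Finally, Lemma 9(b) gives $aE\le-\tfrac12m^2\log(1-a)+o(L^2)$ for each $a\in(0,1)$. Dividing by $a$ and letting $a\downarrow0$ completes (13).

*Step 2: approximation of $p_0$.* Consider the box

$$\mathcal B^-=\{y\in\mathbb R^{2m}:|y_k-y_k(G_0)|\le n^{-1/2-2\eta}\rho^{-k/2}\text{ for all }k\}.$$

Its half-widths are at most $Cn^{-\eta}$, and

$$\log{\rm vol}(\mathcal B^-)=-(1+4\eta)mL+\ell m^2+O(m)\ge-\Big(\frac1{4\ell}+C\eta\Big)L^2.$$

Suppose that $y(\mu')\in\mathcal B^-$ and $\mu'(1/g)\le n^{o(1)}$. Then $|y_k(\mu')|\le n^{o(1)}$ for all $k\ge0$, and $p_{\mu'}\le\mu'(1/g)\,\bar p$. By Parseval's identity, (8) and (10),

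$$\int\frac{(p_{\mu'}-p_0)^2}{\bar p}=C_\tau^2\sum_{k\ge0}\rho^k\{y_k(\mu')-y_k(G_0)\}^2\le Cm\,n^{-1-4\eta}+\rho^{2m}n^{o(1)}\le n^{-1-2\eta+o(1)}.$$

On $|x|\le A'\sqrt L$ we have $p_0\ge n^{-o(1)}\bar p$. On the complement, the Cauchy–Schwarz inequality bounds $\int|p_{\mu'}-p_0|$ by $n^{-2}$ when $A'$ is large. Hence $d_H(p_{\mu'},p_0)\le n^{-1/2-\eta+o(1)}$. Since $|\mu'(\mathbb R)^{1/2}-1|\le d_H(p_{\mu'},p_0)$, it follows that $\mu'(\mathbb R)\le2$ and $\mu'/\mu'(\mathbb R)\in\mathcal U_n$.

*Step 3: probability.* Let $I\subset(0,R)$, so that $Q_0(g^{-\sigma})$ is bounded on $I$. The event $\xi\in[n^{-\eta},2n^{-\eta}]$ has probability at least $n^{-O(1)}$. For such $\xi$, formula (4) gives

$$\mathbb P_{\xi,\sigma,u}\big(\mu(1/g)>n^{-\eta/2}\big)\le2\,\frac\xi\sigma\,n^{\eta\sigma/2}\,Q_0(g^{-\sigma})\to0.$$

Apply (6) with $F(\omega,\mu)$ equal to the indicator that $\omega$ satisfies (13), $\mu(1/g)\le n^{-\eta/2}$, and $y(\omega+\mu)\in\mathcal B^-$. The sum on the left has at most one nonzero term, because $\omega$ must consist of exactly the atoms with $s/g(\theta)>n^{-\eta/2}$. When it has such a term, the normalized measure lies in $\mathcal U_n$ by Step 2.

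On the right, Step 1 shows that every point of $\mathcal B^--y(\mu)$ is attained when $\mu(1/g)\le n^{-\eta/2}$. Changing variables by Lemma 9(a), and using (12) and (13), we get

$$\mathbb P_{\xi,\sigma,u}(\mu/T\in\mathcal U_n)\ge{\rm vol}(\mathcal B^-)\,\xi^m\exp\{-\kappa(R-\sigma)m^2/2-o(L^2)\}.$$

This proves the second assertion.

For general $I$, note that (13) implies $s_i>n^{-A''}$ for some $A''\ge2$. Take $\xi\in[n^{-2A''},2n^{-2A''}]$, so that $T\le n^{-A''}$ with probability tending to one, again by (4). Repeat the argument with the indicator that $\omega$ satisfies (13), $y(\omega)\in\mathcal B^-$, and $\mu(\mathbb R)\le n^{-A''}$. Step 2 applies to $\omega$, and adding $\mu$ changes $d_H$ by at most $1/n$. Every factor in (12) is at least $e^{-O(L^2)}$, which proves the first assertion. ∎

For $G\in\mathcal U_n$, the likelihood ratio $\prod_i(p_G/p_0)(X_i)$ is within $2\sqrt n\,d_H(p_G,p_0)=o(1)$ of one in $L^1$. Consequently,

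$$Z_n\ge\Pi(\mathcal U_n)/2\quad\text{with probability tending to one.}\tag{14}$$

### B.5 Upper bound on the prior mass

From now on,

$$m=\lfloor(1/2-3\eta)L/\ell\rfloor,\qquad m'=\lfloor(1/2-2\eta)L/\ell\rfloor.$$

For $j=1,2$, define the set of finite measures

$$\mathcal B_j=\{\mu:|y_k(\mu)-y_k(G_0)|\le j\,n^{-1/2+\eta}\rho^{-k/2}\text{ for all }k<2m'\}.$$

The half-widths are at most $2n^{-\eta}$. By (9) and Lemma 7, uniformly in $\mu\in\mathcal B_2$,

$$n^{-o(1)}\,{\rm Id}\preceq H_{m'}(\mu)\preceq n^{o(1)}\,{\rm Id}.\tag{15}$$

The same bounds hold for the submatrix $H_m(\mu)$.

**Lemma 11** *Let $\mathcal A_n$ be events depending on $(\alpha,\sigma,G)$. With probability tending to one,*

$$Z_n\,\Pi(\mathcal A_n\mid X_{1:n})\le n\big\{\Pi(\mathcal A_n,\ G\in\mathcal B_1)+e^{-L^3}\big\}.$$

**Proof.** Let $w_k=\chi_k/\sqrt{\bar p}$. By (8), if $G\notin\mathcal B_1$ then $p_G$ lies in one of the $4m'$ convex sets of densities

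$$\Big\{f:\ \pm\int w_k(f-p_0)\ge C_\tau n^{-1/2+\eta}\Big\},\qquad k<2m'.$$

Write $f-p_0=2\sqrt{p_0}(\sqrt f-\sqrt{p_0})+(\sqrt f-\sqrt{p_0})^2$. By (8) and (10),

$$\Big|\int w_k(f-p_0)\Big|\le n^{o(1)}d_H(f,p_0)+C\sqrt n\,d_H(f,p_0)^2.$$

So each of the convex sets is at Hellinger distance at least $n^{-1/2+\eta/3}$ from $p_0$.

A convex set at Hellinger distance $d$ from $p_0$ can be tested against $p_0$ with both error probabilities at most $e^{-nd^2/2}$ (Ghosal and van der Vaart, 2017, Appendix D). The maximum of the $4m'$ tests has level tending to zero, and type II error at most $e^{-L^3}$ outside $\mathcal B_1$. Fubini's theorem and Markov's inequality give the result. ∎

**Proposition 12** *Let $P=\mathbb P_{\xi,\sigma,u}(\mu\in\mathcal B_2,\ T\le2)$. The following hold uniformly in $\xi>0$, $\sigma\in[0,1)$ and $u\in[1,1+L^3]$.*

*(a) There is a sequence $M_n=n^{o(1)}$ such that $P\le e^{-L^3}$ unless*

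$$\xi\,Q_0\big((1+\Phi_{m'})^\sigma\big)\le M_n.\tag{16}$$

*(b) Fix $\gamma\in(0,\eta)$. If*

$$\xi\,Q_0(\Phi_m^\sigma)\,n^{-\eta(1-\sigma)}\le n^{-2\gamma},\tag{17}$$

*then $P\le e^{-L^3}+\xi^m\exp\{-(\Lambda(\sigma)-C\sqrt\eta)L^2\}$, where $C$ depends only on $\tau$ and $B$.*

**Proof.** (a) On the event in question, (15) gives $\mu(\Phi_{m'}+u)\le M_n'$ for some $M_n'=n^{o(1)}$. Since $1-2^{-\sigma}\ge\sigma/2$,

$$\frac{(2u+\Phi_{m'})^\sigma-u^\sigma}{\sigma}\ge\frac12(1+\Phi_{m'})^\sigma.$$

By (4) and Markov's inequality, $P\le\exp\{M_n'-\frac12\xi Q_0((1+\Phi_{m'})^\sigma)\}$. Take $M_n=2(M_n'+L^3)$.

(b) *Step 1: small atoms are negligible.* Call an atom $(s,\theta)$ small if $s\Phi_m(\theta)\le n^{-\eta}$, and large otherwise. Let $W$ be the sum of $s\Phi_m(\theta)$ over the small atoms. By (17),

$$\mathbb EW\le\frac{\xi\,Q_0(\Phi_m^\sigma)\,n^{-\eta(1-\sigma)}}{\Gamma(2-\sigma)}\le2n^{-2\gamma}.$$

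As $e^x-1\le2x$ on $[0,1]$, the exponential formula for Poisson processes gives $\mathbb Ee^{n^\eta W}\le\exp(2n^\eta\,\mathbb EW)$. It follows that $\mathbb P(W>n^{-\gamma})\le e^{-L^3}$.

*Step 2: selecting $m$ atoms.* Suppose that $\mu\in\mathcal B_2$, $T\le2$ and $W\le n^{-\gamma}$. The small atoms contribute to $H_m(\mu)$ a positive semidefinite matrix of trace $W$. By (15), the contribution of the large atoms therefore has determinant at least $e^{-o(L^2)}$.

The trace bound in (15) shows that there are at most $n^{\eta+o(1)}$ large atoms. Each has $\Phi_m(\theta)>n^{-\eta}/2$, so (11) with $a\in(\kappa,1)$ gives $|\theta|\le A\sqrt L$. By the Cauchy–Binet formula, the determinant of their contribution is the sum of $D$ over all choices of $m$ large atoms. Hence some $m$ atoms of $\mu$ form a measure $\omega$ in

$$\Omega^\ast=\{\omega\in\Omega_m:\ D\ge n^{-2\eta m},\ \operatorname{tr}H_m(\omega)\le n^\eta,\ \max_i|\theta_i|\le A\sqrt L\}.$$

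*Step 3: integration.* The constraints of $\mathcal B_2$ with $k<2m$ define a box of volume

$$V\le\exp\Big\{-\Big(\frac1{4\ell}-C\eta\Big)L^2\Big\}.$$

Apply (6) to the indicator that $\omega\in\Omega^\ast$ and $\omega+\mu\in\mathcal B_2$. For fixed $\mu$, the vector $(y_k(\omega))_{k<2m}$ must lie in a translate of this box. Lemma 9(a) thus gives

$$P\le e^{-L^3}+V\sup_{\omega\in\Omega^\ast}\frac{\prod_ir(s_i,\theta_i)}{A_mD^2}.$$

We have $\Gamma(1-\sigma)\ge1$ and $D^{-1}\le e^{C\eta L^2}$. By (12), it remains to show that on $\Omega^\ast$

$$\Big(\prod_iv_i\Big)^{-\sigma}e^{\kappa(\sigma-R)E}\le\exp\{J(\sigma)m^2/2+C\sqrt\eta\,L^2\}.$$

For $\sigma\le R$, this follows from Lemma 9(b) with $a=0$ and Lemma 9(c). For $\sigma>R$, we have $\kappa(\sigma-R)=\sigma a_\sigma$. The bound then follows from Lemma 9(b) with $a=a_\sigma$, because $-\log(1-a)\le2\operatorname{artanh}a$. ∎

We now transfer these bounds to the PY prior. By Assumption 3, the event $\alpha\notin[e^{-L^3},L^3]$ has prior probability at most $e^{-cL^3}$, for some $c>0$.

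For $\alpha\le L^3$, Stirling's formula shows that $T\in[1,1+1/n]$ has probability at least $c\min(\alpha,1)/n$. On this event, $G\in\mathcal B_1$ implies $\mu=TG\in\mathcal B_2$, by (10). Also $\sigma S\le\xi\le2S$ when $\sigma>0$, by (5). Since $T$ is independent of $G$ given $(\alpha,\sigma)$, conditioning on this event does not change the law of $G$.

Assumption 3 gives $\int_{\alpha\ge e^{-L^3}}\pi_1(\mathrm d\alpha)/\min(\alpha,1)=O(L^3)$. Hence, for any event $\mathcal A$ depending on $(\sigma,S)$,

$$\Pi(\mathcal A,\ G\in\mathcal B_1)\le e^{-cL^3}+CnL^3\sup\mathbb P_{\xi,\sigma,u}(\mu\in\mathcal B_2,\ T\le2).\tag{18}$$

The supremum is over $u\in[1,1+L^3]$ and over the pairs $(\sigma,\xi)$ with $\sigma S\le\xi\le2S$ for some $(\sigma,S)\in\mathcal A$. If $\mathcal A$ involves only $\sigma$, the value $\sigma=0$ is allowed and $\xi$ is unrestricted.

### B.6 Proofs of the theorems

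**Proof of Theorem 1, and of Theorem 2 for $\sigma<R$.** In the second case, let $\sigma^\star$ denote the fixed discount.

In both cases $\pi_2$ charges compact subsets of $(0,\min(1,R))$ arbitrarily close to $\sigma^\star$. By Proposition 10 and (14), for every $\varepsilon'>0$,

$$Z_n\ge\exp\{-(\Lambda(\sigma^\star)+\varepsilon')L^2\}\quad\text{with probability tending to one.}\tag{19}$$

In particular, Lemma 11 shows that $\Pi(\alpha>L^3\mid X_{1:n})\to0$.

Fix $\varepsilon\in(0,1)$. Choose $0<\delta<\min(\varepsilon,\sigma^\star/2)$ such that $J(\sigma)\le J(\sigma^\star)+\varepsilon\ell$ whenever $|\sigma-\sigma^\star|<\delta$. We bound the supremum in (18) for four events. By Proposition 12(a), we may assume (16) throughout. In particular, $\xi\le n^{o(1)}$.

*(i) $\sigma\le\sigma^\star-\delta$.* Here $1-\sigma\ge\delta$, so (16) implies (17) with $\gamma=\eta\delta/3$. The second term in Proposition 12(b) is at most

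$$\exp\Big\{-\Big(\Lambda(\sigma^\star)+\frac{\kappa\delta}{8\ell^2}-C\sqrt\eta\Big)L^2\Big\}.$$

*(ii) $\sigma\ge\sigma^\star+\delta$.* This event has positive prior mass only if $\sigma^\star=R<1$, in which case $\Lambda(\sigma^\star)=1/(4\ell)$. By (16) and Lemma 8,

$$\log\xi\le-J(\sigma)m'+o(L),\qquad\log\{\xi Q_0(\Phi_m^\sigma)\}\le-J(\sigma)(m'-m)+o(L).$$

Since $J(\sigma)\ge J(R+\delta)>0$ and $m'-m\sim\eta L/\ell$, condition (17) holds for some $\gamma\in(0,\eta)$. Substituting the bound on $\xi$, the second term in Proposition 12(b) is at most

$$\exp\Big\{-\Big(\Lambda(\sigma^\star)+\frac{J(R+\delta)}{8\ell^2}-C\sqrt\eta\Big)L^2\Big\}.$$

*(iii) $|\sigma-\sigma^\star|<\delta$ and $S\le n^{-\varepsilon}$.* Here $\xi\le2n^{-\varepsilon}$. Also $J(\sigma)_+\le\varepsilon\ell$, because $J(\sigma^\star)\le0$. Lemma 8 gives $\xi Q_0(\Phi_m^\sigma)\le n^{-\varepsilon/2+o(1)}$, so (17) holds for some $\gamma\in(0,\eta)$. Since $\Lambda(\sigma)\ge\Lambda(\sigma^\star)-\varepsilon/(8\ell)$, the second term in Proposition 12(b) is at most

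$$\exp\Big\{-\Big(\Lambda(\sigma^\star)+\frac{3\varepsilon}{8\ell}-C\sqrt\eta\Big)L^2\Big\}.$$

*(iv) $|\sigma-\sigma^\star|<\delta$ and $S\ge n^\varepsilon$.* Here $\xi\ge\sigma^\star n^\varepsilon/2$, which is incompatible with (16).

The margins over $\Lambda(\sigma^\star)$ in (i)–(iii) do not depend on $\eta$. Choose $\eta$ and $\varepsilon'$ small relative to these margins. Then (18), (19) and Lemma 11 show that all four events have posterior probability tending to zero.

The posterior therefore concentrates on the set where $|\sigma-\sigma^\star|<\delta$, $n^{-\varepsilon}<S<n^\varepsilon$ and $\alpha\le L^3$. If $\varepsilon<\sigma^\star/4$, Lemma 6 gives $|\log K_n/L-\sigma^\star|\le3\varepsilon$ with posterior probability tending to one. As $\varepsilon$ is arbitrary, both statements follow. ∎

**Proof of Theorem 2 for $\sigma>R$.** Proposition 10 and (14) give $Z_n\ge e^{-O(L^2)}$ with probability tending to one. By Proposition 12(a), Lemma 8 and (18),

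$$\Pi\big(\log S>-J(\sigma)m'+\eta L,\ G\in\mathcal B_1\big)\le e^{-c'L^3}$$

for some $c'>0$. By Lemma 11, the posterior concentrates on the set where $\alpha\le L^3$ and $S\le n^{-J(\sigma)/(2\ell)+C\eta}$. We have $J(\sigma)/(2\ell)=\sigma\operatorname{artanh}(a_\sigma)/\operatorname{artanh}\kappa<\sigma$. Lemma 6 now gives the result, as $\eta$ is arbitrary. ∎

**Proof of Theorem 3.** In both settings $\sigma^\star<1$, and the claimed limit is $-\Lambda(\sigma^\star)$. The lower bound is (19).

For the upper bound, take $0<\delta<(1-\sigma^\star)/2$. The event $\sigma\le\sigma^\star+\delta$ has posterior probability tending to one. On this event $1-\sigma\ge\delta$, so (16) implies (17) as in case (i). Proposition 12, (18) and Lemma 11 give

$$Z_n\le\exp\{-(\Lambda(\sigma^\star+\delta)-C\sqrt\eta)L^2\}$$

with probability tending to one. Let $\eta$ and $\delta$ tend to zero. ∎

## Appendix C. Details on the examples

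**Proof of Corollary 4.** Here $G_0=\sum_jp_j\,\mathcal N(\mu_j,\tau_j)$, where a component with $\tau_j=0$ is a point mass. Outside a bounded set, $G_0$ has density $\exp\{-\theta^2/(2\tau)+O(|\theta|)\}$. Assumption 1 follows, and Theorem 1 applies. ∎

**Proof of Corollary 5.** The expected number of occupied components is $\sum_j\{1-(1-p_j)^n\}=n^{\sigma_0+o(1)}$. The ratio of the actual number to its expectation tends to one almost surely (Karlin, 1967). It remains to verify Assumption 1 with $\tau=\sigma_0B^\star$.

Fix a rational $\delta>0$ and let $I_k=[\sqrt{\delta k},\sqrt{\delta(k+1)}]$. The negative half-line is treated in the same way. An atom falls in $I_k$ with probability

$$Q_k=\exp\{-(1+o(1))\delta k/(2B^\star)\}.$$

The first index $N_k$ with $\theta^\star_{N_k}\in I_k$ is geometric with parameter $Q_k$. By the Borel–Cantelli lemma, almost surely $k^{-2}\le N_kQ_k\le k$ for all large $k$. Hence, for large $k$,

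$$Q_k^{1/\sigma_0+o(1)}=p_{N_k}\le G_0(I_k)\le\sum_{j\ge k^{-2}/Q_k}p_j\mathbf 1\{\theta_j^\star\in I_k\}.$$

The last sum has expectation $Q_k^{1/\sigma_0+o(1)}$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $k^2$ times this expectation. Thus, almost surely and for all rational $\delta>0$,

$$\log G_0(I_k)\sim-\frac{\delta k}{2\sigma_0B^\star}.$$

Given $\varepsilon>0$, choose $\delta<\varepsilon/2$. For large $x$, the interval $[x,x+\varepsilon/x]$ contains one of the $I_k$ and is covered by a bounded number of them, all with $\delta k\sim x^2$. This proves Assumption 1, and Theorem 1 applies. ∎
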